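# Optimal Uniformity Testing for Unimodal Ranking Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniformity testing for rankings of $m$ items when the alternative follows no parametric model. We only assume that it is strongly unimodal: swapping two adjacent items so that they agree with a central ranking never lowers the probability. This class contains the Mallows and Plackett–Luce models and has $m!-1$ degrees of freedom. We show that $\tilde\Theta(m^{11/4}/\epsilon^2)$ samples are necessary and sufficient to detect total variation distance $\epsilon$ when the central ranking is unknown, and $\tilde\Theta(m^2/\epsilon^2)$ when it is known. In the latter case we also determine the sample complexity under central and local differential privacy (DP). The lower bounds rest on a rigidity theorem for the weak order on permutations: there is a set of about $m^{3/2}$ item pairs such that any two typical, comparable rankings disagree on only about $\sqrt m$ of them.

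## 1 Introduction

The first question to ask about a collection of rankings is whether it shows any preference at all. In its strongest form, this is uniformity testing: decide whether the rankings are uniformly distributed or come from a distribution that is $\epsilon$-far from uniform in total variation distance. With $m$ items, this takes on the order of $\sqrt{m!}$ samples [18], so the alternative has to be restricted.

Busa-Fekete, Fotakis and Zampetakis [8] restrict it to Mallows models, and motivate the problem by the auditing of ranking systems for bias. However, a biased system need not follow a Mallows model. It may, for example, favor one item over another only when several other comparisons come out in a certain way. This raises the question of how little structure suffices to make uniformity testable, and at what cost.

In this paper we keep only the qualitative property that the standard models share, namely that rankings become more likely as they move towards a central ranking. Critchlow, Fligner and Verducci [10] call this *strong unimodality*. It is a shape constraint, and the distributions satisfying it form a full-dimensional subset of the probability simplex. We determine the sample complexity of uniformity testing against this entire class, up to logarithmic factors. Our results are as follows:

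- If the central ranking is known, a polynomial-time test needs $\tilde O(m^2/\epsilon^2)$ samples (Subsection 4.1).
- If it is unknown, $\tilde O(m^{11/4}/\epsilon^2)$ samples suffice. This test takes exponential time, and we also give a polynomial-time test with $O(m^{19/6}/\epsilon^2)$ samples (Subsection 4.2).
- The exponents $2$ and $11/4$ are optimal, as is the dependence on $\epsilon$ (Section 5).
- With a known central ranking and privacy budget $\epsilon_0$, the sample complexity is $\tilde\Theta(m^2/\epsilon^2+m/(\epsilon\epsilon_0))$ under central DP and $\tilde\Theta(m^2/(\epsilon\epsilon_0)^2)$ under local DP (Section 6).

## 2 Related Work

Uniformity and identity testing for Mallows models were studied in [8, 7], and the analyses there use the form of that model. Rastogi et al. [20] give nonparametric two-sample tests for preference data, where separation is measured through pairwise comparison probabilities rather than total variation. For strongly unimodal alternatives, we know of no earlier bound beyond the one for arbitrary distributions.

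The closest results concern the Boolean cube $\{\pm1\}^d$. Uniformity testing takes $\tilde\Theta(d)$ samples against monotone distributions [21, 2]. Lee, Nadimpalli, Qiao and Rubinfeld [16] recently showed that it takes $\tilde\Theta(d^{3/2})$ samples when the orientation is unknown. We borrow three ideas from these works: bounding total variation by a sum of edge differences, hiding a far distribution by subsampling a mixture of small monotone components, and randomizing the orientation.

On the cube, the Hamming weight is an essentially optimal statistic, and the hard instances imitate product distributions. Our tests need a second, nonlinear statistic, and our hard instances exploit negative correlation between monotone functions, which is impossible on the cube. Johnson, Leader and Long [15] discovered that such negative correlation can be extreme in the weak order. We use their observation that the position of a middle item can be read off from the items on either side of it. The probability that two independent permutations are comparable is a different question, for which see [6].

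Our rigidity proof is inspired by Greene's invariants [13], which are monotone in the weak order and change little when one item moves. It also uses the stability of the exponential mechanism [17]. The mean test in Subsection 4.2 is a simple relative of the one in [9]. The concentration argument in Appendix E follows the approach of Bobkov and Götze [4] and its higher-order versions (see [3]).

## 3 Unimodal Ranking Models, Testing and Differential Privacy

**Unimodal Ranking Models.** For a ranking $\pi\in\mathbb S_m$, let $\pi(i)$ be the position of item $i$. The uniform distribution is denoted by $\mathcal U$.

**Definition 1** ([10]). *A distribution $p$ on $\mathbb S_m$ is strongly unimodal, or unimodal for short, with central ranking $\pi_0$ if $p(\pi')\ge p(\pi)$ whenever $\pi'$ is obtained from $\pi$ by swapping two items in adjacent positions and $\pi'$ orders these two items as $\pi_0$ does.*

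In a Mallows model with spread $\phi$, such a swap multiplies the probability by $1/\phi$. In a Plackett–Luce model it multiplies it by $(w_i+r)/(w_j+r)$, where $w_i\ge w_j$ are the weights of the two items and $r$ is the total weight ranked after them. Both models are therefore unimodal, and [10] gives many further examples. Mixtures of unimodal distributions with a common center are unimodal too.

Unless stated otherwise, items are numbered so that $\pi_0$ is the identity. Let $\mathrm{Con}(\pi)=\{(i,j):i<j,\ \pi(i)<\pi(j)\}$ be the set of concordant pairs. The *weak order* is defined by $\pi\preceq\pi'$ if $\mathrm{Con}(\pi)\subseteq\mathrm{Con}(\pi')$. A function is *monotone* if it is nondecreasing in this order, and an *up-set* is a set whose indicator is monotone. A distribution $p$ is unimodal exactly when its density $f=m!\,p$ is monotone.

We represent a ranking by *scores* $y\in[0,1]^m$: draw $m$ independent uniform numbers and give item $i$ the $\pi(i)$-th smallest. A tester can do this for each sample. Functions of $\pi$ are viewed as functions of $y$. If $\pi\sim p$, then $y$ has density $f$. We write $\mathbb E_p$ for expectation under $p$. Without a subscript, expectations, inner products and $L^2$ norms of functions of $y$ refer to the uniform distribution.

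**Testing.** A distribution is $\epsilon$-far if $d_{\mathrm{TV}}(p,\mathcal U)>\epsilon$. A tester receives $n$ independent rankings. It must accept $\mathcal U$ and reject every $\epsilon$-far unimodal distribution, each with probability at least $2/3$. If the center is *known*, only alternatives with the given $\pi_0$ need to be rejected. Repetition reduces the error to $\delta$ at the cost of a factor $O(\ln(1/\delta))$.

Throughout, $m\ge2$, $0<\epsilon\le1/6$ and $\ell=\ln(m/\epsilon)$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may change between occurrences.

**Differential Privacy.** We protect whole rankings, as in [8], and take $0<\epsilon_0\le1$.

**Definition 2.** *A tester is centrally $\epsilon_0$-DP if replacing one input ranking changes the probability of each output by a factor of at most $e^{\epsilon_0}$. It is locally $\epsilon_0$-DP if it sees each ranking only through one message whose distribution satisfies the same condition. The mechanism producing a message may depend on public randomness and on earlier messages.*

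## 4 Non-Private Uniformity Testing

### 4.1 Testing Uniformity with a Known Central Ranking

For $i<j$, consider the *wall* $\{y:y_i=y_j\}$, with Lebesgue measure in its $m-1$ free coordinates. Let $J_{ij}(y)$ be the value of $f$ on the side $y_i<y_j$ minus its value on the other side. Unimodality says that $J_{ij}\ge0$. Put $\omega(t)=t(1-t)$, let $\nu_{ij}$ be the measure $\omega(y_i)J_{ij}(y)\,dy$ on the wall, and let $I_{ij}$ be its total mass.

Define the Spearman-type statistic $S=\sum_jY_j$, where $Y_j=(j-m)(2y_j-1)$. Appendix A shows that

$$d_{\mathrm{TV}}(p,\mathcal U)\le4\sum_{i<j}I_{ij},\qquad \mathbb E_pS=\sum_{i<j}(j-i)I_{ij}.\tag{1}$$

Since $S$ has variance of order $m^3$, this suggests a test with $m^3/\epsilon^2$ samples. But $S$ already amplifies pairs with $j-i\ge D$ by a factor $D$. We therefore add a second statistic for the pairs with $j-i<D$. It compares two such items only when their scores are within $1/D$ of each other.

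Fix an integer $1\le D\le\sqrt m$ and let $\kappa=\lceil C\ell\rceil$. For $j=1,\dots,m$, define

$$u_j=\omega(y_j)\sum_{k<j}\alpha_k\Big(1-\frac{j-k}{D}\Big)_+\big(1-D|y_j-y_k|\big)_+,\qquad X_j=-\frac{\partial u_j}{\partial y_j},$$

using right derivatives. The indicators $\alpha_j\in\{0,1\}$ implement a stopping rule, and $\alpha_j$ depends only on $y_1,\dots,y_{j-1}$. We set $\alpha_1=1$. For $j>1$, we set $\alpha_j=1$ if and only if $\alpha_{j-1}=1$ and both of the following hold:

- $|\sum_{k<j}X_k|\le2\kappa^{3/2}D\sqrt m$ and $|\sum_{k<j}Y_k|\le\sqrt\kappa\,m^{3/2}$;
- no interval of length $2/D$ contains $\kappa$ of the scores $y_k$ with $j-D<k<j$.

Finally, let $\beta_j=\alpha_{\max\{1,j-D+1\}}$, $W=\sum_jX_j$ and $\tilde S=\sum_j\beta_jY_j$.

**Lemma 3.** *We have $\mathbb EW=\mathbb E\tilde S=0$, $|W|\le4\kappa^{3/2}D\sqrt m$ and $|\tilde S|\le2\sqrt\kappa\,m^{3/2}$. If $p$ is unimodal with the identity as center and is $\epsilon$-far, then*

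$$\mathbb E_p\Big[W+\frac{2\kappa}{D}\tilde S\Big]\ge\frac\epsilon8\qquad\text{and}\qquad\mathbb E_p\Big[W+\frac{2\kappa}{D}S\Big]\ge\frac\epsilon8 .$$

The proof is in Appendix A. The two terms have the same size when $D\approx\sqrt m$.

**Algorithm 1** Uniformity Test with Known Center (WALL)

1. Renumber the items so that $\pi_0$ is the identity, and let $D=\lfloor\sqrt m\rfloor$.
2. Take $n=\lceil Cm^2\ell^3/\epsilon^2\rceil$ samples and draw their scores.
3. Compute $T=W+(2\kappa/D)\tilde S$ for each sample.
4. Reject if the average of $T$ exceeds $\epsilon/16$. Otherwise accept.

Lemma 3 gives $|T|=O(m\ell^{3/2})$, so Hoeffding's inequality yields the following.

**Theorem 4.** *Algorithm 1 tests uniformity against unimodal distributions with a known center, using $O(m^2\ell^3/\epsilon^2)$ samples and polynomial time.*

### 4.2 Testing Uniformity with an Unknown Central Ranking

Trying all $m!$ centers would multiply the sample size by $m\ln m$. We pay this price only for $W$. The statistic $S$ is linear in the scores, so we can replace it by a test for the mean of an $m$-dimensional vector, which costs only a factor $\sqrt m$.

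**Lemma 5.** *Let $A(y)$ be a vector with $\|A\|_2^2\le B$ everywhere, $\mathbb EA=0$ and $\|\mathbb EAA^\top\|_F\le V$. There is an efficient test $\mathrm{MEAN}(A,\gamma)$ with $O(1+V/\gamma^2+B^2/V^2)$ samples that accepts $\mathcal U$ and rejects every $p$ with $\|\mathbb E_pA\|_2\ge\gamma$, each with probability at least $0.9$.*

Up to logarithms, the two parts now cost $m^2D^2/\epsilon^2$ and $m^{7/2}/(D^2\epsilon^2)$ samples. These balance at $D=m^{3/8}$. Write $W_\sigma$ for the statistic $W$ computed after renumbering the items according to $\sigma$.

**Algorithm 2** Uniformity Test with Unknown Center (SCAN)

1. Let $D=\lfloor m^{3/8}\rfloor$ and $\gamma=\epsilon D/(32\kappa m^{3/2})$.
2. Take $n=\lceil Cm^{11/4}\ell^4/\epsilon^2\rceil$ samples and draw their scores.
3. Reject if the average of $W_\sigma$ exceeds $\epsilon/32$ for some $\sigma\in\mathbb S_m$.
4. Otherwise return the output of $\mathrm{MEAN}((2y_j-1)_{j\le m},\gamma)$.

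**Theorem 6.** *Algorithm 2 tests uniformity against all unimodal distributions using $O(m^{11/4}\ell^4/\epsilon^2)$ samples. There is also a polynomial-time tester for this problem that uses $O(m^{19/6}/\epsilon^2)$ samples.*

Lemma 5 and Theorem 6 are proved in Appendix B.

## 5 Lower Bounds

Both algorithms are optimal up to logarithmic factors.

**Theorem 7.** *Testing uniformity against unimodal distributions requires*

$$\Omega\Big(\frac{m^2}{\epsilon^2\ell^{18}}\Big)\ \text{ samples if the center is known, and }\ \Omega\Big(\frac{m^{11/4}}{\epsilon^2\ell^{18}}\Big)\ \text{ if it is unknown.}$$

The main ingredient is the following property of the weak order, proved in Appendix C.

**Theorem 8 (Rigidity).** *Let $\lambda\ge\ln m$ and $m\ge C\lambda^2$. There are a set $E$ of $\Theta(\lambda m^{3/2})$ pairs $i<j$ and a set $G\subseteq\mathbb S_m$ with $\mathcal U(G)\ge1-e^{-\lambda}$, such that $K(\pi)=|E\cap\mathrm{Con}(\pi)|/|E|$ satisfies:*

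1. *$K(\pi)\le\frac12+C\sqrt{\lambda/m}$ for all $\pi\in G$;*
2. *$K(\pi')-K(\pi)\le C\lambda^7/m$ for all $\pi,\pi'\in G$ with $\pi\preceq\pi'$.*

For the set $E$ that we construct, $K$ fluctuates at scale $m^{-1/2}$. Yet it can grow by only about $1/m$ along a chain of typical rankings. Consequently, its fluctuations can be almost cancelled by adding another *monotone* function. We use this to build perturbations of the uniform density that are very small, but whose samples look like those of a far alternative.

**Definition 9.** *A function $h$ on $\mathbb S_m$ is an $\eta$-decoy if $h=Q+R-\mathbb E[Q+R]$, where $R$ is monotone with values in $[0,2]$, and $Q$ is a convex combination of densities $\mathbf 1_A/\mathcal U(A)$ of up-sets $A$ with $0<\mathcal U(A)\le\eta$.*

**Lemma 10.** *Let $h$ be an $\eta$-decoy with $\eta\le1/(350n^2)$. Then $1+2\epsilon h$ is the density of a distribution $\bar p$. Moreover, there is a random distribution $p$, always $\epsilon$-far and unimodal with the identity as center, such that $d_{\mathrm{TV}}(\mathbb E[p^{\otimes n}],\bar p^{\otimes n})\le1/100$.*

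**Lemma 11.** *For positive integers $t\ge\ln k$ and $k\ge Ct^4$, there is a $2^{-t}$-decoy $h$ on $\mathbb S_k$ with $\|h\|\le Ct^9/k$.*

These lemmas, proved in Appendix D, give the bound for a known center. For an unknown center, we apply a decoy to a window of $M$ consecutive items, average smoothly over the location of the window, and relabel the items at random. The marginal positions of single items then reveal nothing until about $m^{7/2}/(M\epsilon^2)$ samples, and the remaining structure reveals nothing until about $m^2M/\epsilon^2$ samples. Taking $M\approx m^{3/4}$ gives the exponent $11/4$. The details are in Appendix E.

## 6 Uniformity Test with Central and Local Differential Privacy

Algorithm 1 averages one bounded number per ranking. It can therefore be privatized with Laplace noise or with randomized response, and both choices are optimal. In this section, $\tilde\Theta$ hides powers of $\ln(m/(\epsilon\epsilon_0))$.

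**Theorem 12.** *The sample complexity of uniformity testing against unimodal distributions with a known center is*

- *$\tilde\Theta\big(m^2/\epsilon^2+m/(\epsilon\epsilon_0)\big)$ under central $\epsilon_0$-DP;*
- *$\tilde\Theta\big(m^2/(\epsilon^2\epsilon_0^2)\big)$ under local $\epsilon_0$-DP.*

*The local rate is attained with one bit per user, without interaction or public randomness.*

The proof is in Appendix F. In particular, central privacy costs at most logarithmic factors when $\epsilon_0\ge\epsilon/m$.

## 7 Conclusion and Future Work

Unimodality alone brings the cost of uniformity testing for rankings down from $\sqrt{m!}$ to a polynomial in $m$. The exponent is exactly $2$ with a known center and $11/4$ with an unknown one.

We do not know whether the exponent $11/4$ can be attained in polynomial time, since our efficient test only achieves $19/6$. The optimal private rates with an unknown center also remain open, and we have not tried to optimize logarithmic factors.

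---

# Supplementary Material

## A Proof of Lemma 3

**Integration by parts.** Let $v_1,\dots,v_m$ be bounded measurable functions of $y$. Suppose that $v_j$ is uniformly Lipschitz in $y_j$ and vanishes when $y_j\in\{0,1\}$. As $y_j$ increases past $y_i$, the density $f$ jumps by $J_{ij}$ if $i<j$ and by $-J_{ji}$ if $i>j$. Integrating by parts in each coordinate gives

$$\mathbb E_p\Big[-\sum_j\frac{\partial v_j}{\partial y_j}\Big]=\sum_{i<j}\int\frac{v_j-v_i}{\omega(y_i)}\,d\nu_{ij}.\tag{2}$$

The choice $v_j=(j-m)\omega(y_j)$ proves the identity in (1).

**Bounding total variation.** A step function $\varphi$ on $[0,1]$ satisfies

$$\int\Big|\varphi-\int\varphi\Big|\le\iint|\varphi(s)-\varphi(s')|\,ds\,ds'\le2\sum_t\omega(t)\,|\varphi(t+)-\varphi(t-)|.$$

Let $f_i=\mathbb E[f\mid y_1,\dots,y_i]$, and let $\mathbb E_i$ average over $y_i$ alone. Since $\alpha_i$ depends only on earlier coordinates, Jensen's inequality and the last display give

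$$\mathbb E\big[\alpha_i|f_i-f_{i-1}|\big]\le\mathbb E\big[\alpha_i|f-\mathbb E_if|\big]\le2\sum_{k<i}\int\alpha_i\,d\nu_{ki}+2\sum_{j>i}\int\alpha_i\,d\nu_{ij}.$$

The $\alpha_i$ are nonincreasing in $i$, so $\alpha_m|f-1|\le\sum_i\alpha_i|f_i-f_{i-1}|$. Hence

$$d_{\mathrm{TV}}(p,\mathcal U)=\mathbb E(1-f)_+\le\mathbb E[1-\alpha_m]+4\sum_{i<j}\int\alpha_i\,d\nu_{ij}.\tag{3}$$

The same argument with every $\alpha_i$ replaced by $1$ proves the inequality in (1).

**Boundedness.** For any $j$ and $t$,

$$\#\{k:\ j-D<k<j,\ \alpha_k=1,\ |y_k-t|\le1/D\}\le\kappa.\tag{4}$$

Indeed, the stopping rule at the largest such $k$ allows at most $\kappa-1$ others. It follows that $|X_j|\le\kappa(1+D/4)\le2\kappa D$. Also $|Y_j|\le m$.

Let $k_0$ be the last index with $\alpha_{k_0}=1$. The stopping rule bounds the partial sums over $j<k_0$, and $X_j=\beta_j=0$ for $j\ge k_0+D$. Adding the at most $D\le\sqrt m$ remaining terms gives the stated bounds on $|W|$ and $|\tilde S|$.

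Under $\mathcal U$, the sequences $X_j$, $Y_j$ and $\beta_jY_j$ are martingale differences, so $\mathbb EW=\mathbb E\tilde S=0$. Azuma's maximal inequality and a union bound give

$$\mathbb E[1-\alpha_m]\le4e^{-\kappa/2}+m\binom D\kappa\kappa\Big(\frac2D\Big)^{\kappa-1}\le4e^{-\kappa/2}+\frac{mD\,2^{\kappa-1}}{(\kappa-1)!}\le\frac\epsilon2 .$$

By (3), an $\epsilon$-far $p$ therefore satisfies $\sum_{i<j}\int\alpha_i\,d\nu_{ij}\ge\epsilon/8$.

**The inequality on a wall.** Write $a(s)=(1-s/D)_+$ and $b(s)=(1-D|s|)_+$. Suppose that $i<j$ and $y_i=y_j=t$. Dropping the nonnegative terms of $u_j$ with $i<k<j$, we get

$$\frac{u_j-u_i}{\omega(t)}\ge\alpha_i\,a(j-i)+\sum_{k<i}\alpha_k\big(a(j-k)-a(i-k)\big)b(t-y_k).$$

Only indices $k>i-D$ contribute to the sum, and these have $\alpha_k\le\beta_i$. By (4), at most $\kappa$ terms are nonzero. The function $a$ is $1/D$-Lipschitz and $\alpha_i\le\beta_i$, so

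$$\frac{u_j-u_i}{\omega(t)}\ge\alpha_i-\frac{2\kappa}D\beta_i(j-i).$$

Now let $s_j=\beta_j(j-m)\omega(y_j)$. Since $\beta_j\le\beta_i$, we have $(s_j-s_i)/\omega(t)\ge\beta_i(j-i)$ on the same wall. This also holds for $s_j=(j-m)\omega(y_j)$. For either choice, $v=u+(2\kappa/D)s$ satisfies $(v_j-v_i)/\omega(t)\ge\alpha_i$. Applying (2) proves both inequalities of the lemma. ∎

## B Proofs of Lemma 5 and Theorem 6

*Proof of Lemma 5.* Take three batches of $n=\lceil C(V/\gamma^2+B^2/V^2)\rceil$ samples. Let $\hat\Sigma$ be the average of $AA^\top$ in the first batch. Let $Z$ be the inner product of the averages of $A$ in the other two. Reject if $\|\hat\Sigma\|_F>2V$ or $Z>\gamma^2/2$.

Put $\mu=\mathbb E_pA$ and $\Sigma=\mathbb E_pAA^\top$. The mean of $\|\hat\Sigma-\Sigma\|_F^2$ is at most $B^2/n$. So, with probability at least $0.95$, the first check passes under $\mathcal U$, and it rejects when $\|\Sigma\|_F>3V$.

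If $\|\Sigma\|_F\le3V$, then the covariance $\Sigma'=\Sigma-\mu\mu^\top$ also has Frobenius norm at most $3V$. The statistic $Z$ has mean $\|\mu\|_2^2$ and variance

$$\frac{2\mu^\top\Sigma'\mu}n+\frac{\|\Sigma'\|_F^2}{n^2}\le\frac{6V\|\mu\|_2^2}n+\frac{9V^2}{n^2}.$$

Chebyshev's inequality handles both $\mu=0$ and $\|\mu\|_2\ge\gamma$. ∎

*Proof of Theorem 6.* Let $\mu=\mathbb E_p(2y_j-1)_{j\le m}$. Whatever the center is, $\mathbb E_pS\le m^{3/2}\|\mu\|_2$. By Lemma 3, an $\epsilon$-far unimodal $p$ with center $\pi_0$ has $\mathbb E_pW_{\pi_0}\ge\epsilon/16$ or $\|\mu\|_2\ge\gamma$.

By Hoeffding's inequality, $O(\kappa^3D^2m^2\ln m/\epsilon^2)$ samples estimate all $m!$ means $\mathbb E_pW_\sigma$ with error less than $\epsilon/32$, with probability at least $0.9$. Lemma 5 applies with $B=m$ and $V=\sqrt m$, and needs $O(\kappa^2m^{7/2}/(D^2\epsilon^2))$ samples. Both quantities are $O(m^{11/4}\ell^4/\epsilon^2)$, which proves the first claim.

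For the polynomial-time tester, we test the vector $I=(I_{ij})_{i<j}$ directly. Define $A_{ij}(\pi)=r(m-r)/(m+1)$ if $(\pi(i),\pi(j))=(r,r+1)$. Let it be the negative of this if the two positions are reversed, and $0$ if the items are not adjacent. On the part of the wall separating two such rankings, $\omega$ integrates to $r(m-r)/(m+1)!$. Hence $\mathbb E_pA=I$.

We have $\|A\|_2^2\le m^3$. Under $\mathcal U$, the diagonal entries of $\mathbb EAA^\top$ are $O(m)$. Entries for two pairs sharing one item are $O(1)$, because both pairs are adjacent with probability $O(m^{-2})$. Entries for disjoint pairs vanish, as one sees by swapping the items of one pair. Thus Lemma 5 applies with $V=Cm^2$.

By (1) and Cauchy–Schwarz, for every $D\ge1$,

$$\epsilon\le4\sqrt{mD}\,\|I\|_2+4m^{3/2}\|\mu\|_2/D .$$

So $\|I\|_2\ge\epsilon/(8\sqrt{mD})$ or $\|\mu\|_2\ge\epsilon D/(8m^{3/2})$. Running MEAN for both vectors takes $O\big((m^3D+m^{7/2}/D^2)/\epsilon^2\big)$ samples. Take $D=m^{1/6}$. ∎

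## C Proof of Theorem 8

We construct a monotone potential with two properties. It changes little when one item moves, so it is concentrated at scale about $\sqrt m$. It also increases noticeably for every pair of $E$ that becomes concordant between two typical rankings.

Let $d=400$ and $L=2\lceil C_1\lambda\rceil$, where $C_1$ is a sufficiently large constant. Let $g$ be the largest multiple of $d$ with $3g^2L^2\le m$, and put $N=g^2L$. If the constant in the theorem is large enough, then $g\ge d$ and $g=\Theta(\sqrt m/\lambda)$.

### C.1 A coloring model

Consider points $a\in\{1,\dots,N\}$ with heights $z_a\in[0,1]$. Write $a\to a'$ if $a<a'$ and $z_a<z_{a'}$. Divide the indices into $g$ *columns* of $gL$ consecutive indices, and divide $[0,1]$ into $g$ equal *rows*. A column $s$ and a row $r$ form a *cell* $(s,r)$. Odd points are called *anchors* and even points are called *probes*.

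A *coloring* $\psi$ gives each anchor a color in $\{1,\dots,g/d\}$ or leaves it uncolored. It is *admissible* for $z$ if:

- (A1) $\psi(a)\le\psi(a')$ for all colored anchors $a\to a'$;
- (A2) each color is used at most $dL$ times in each column.

Let $V_{s,x}(\psi,z)$ be the set of probes $a$ in column $s$ such that $a^-\to a\to a^+$ for some anchors $a^-,a^+$ of color $x$. By (A1) and transitivity, these sets are pairwise disjoint. Put $\Delta=2d^2L^2$ and define the energy

$$\mathcal E(\psi,z)=L\cdot\#\{\text{uncolored anchors}\}+\sum_{s,x}\min\Big\{1,\ \frac{\#\{(a,a')\in V_{s,x}^2:\ a\to a'\}}{\Delta^2}\Big\}.$$

Let $\varphi(z)=-\ln\sum_\psi e^{-\mathcal E(\psi,z)}$, where the sum is over admissible colorings. Let $\mathcal G_z$ be the distribution on these colorings that is proportional to $e^{-\mathcal E(\psi,z)}$. We say that $\psi$ *catches* two probes at $z$ if they lie in a common set $V_{s,x}(\psi,z)$ of size at most $\Delta$.

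**Claim 13.** *Changing one height changes $\varphi$ by at most $2L$. Changing the height of a probe changes each probability $\mathcal G_z(\psi)$ by a factor of at most $e^2$.*

*Proof.* A probe does not affect admissibility and belongs to at most one set $V_{s,x}$. Moving it therefore changes each energy by at most $1$, which proves both statements for probes.

Inserting an anchor multiplies $e^{-\varphi}$ by at least $e^{-L}$, since the anchor can be left uncolored. It multiplies $e^{-\varphi}$ by at most $g+1\le e^L$, since deleting the anchor preserves admissibility and does not increase the energy. Moving an anchor is a deletion followed by an insertion. ∎

**Claim 14.** *Suppose that every relation $a\to a'$ of $z$ also holds in $z'$. Then*

$$\varphi(z')-\varphi(z)\ge\Delta^{-2}\sum\mathcal G_{z'}(\psi\text{ catches }a,a'\text{ at }z'),$$

*where the sum is over pairs of probes with $a\to a'$ in $z'$ but not in $z$.*

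*Proof.* If $\psi$ is admissible for $z'$, then it is admissible for $z$, and $V_{s,x}(\psi,z)\subseteq V_{s,x}(\psi,z')$. Let $n(\psi)$ be the number of new pairs that $\psi$ catches at $z'$. The truncation in the energy is inactive on sets of size at most $\Delta$, so $\mathcal E(\psi,z)\le\mathcal E(\psi,z')-n(\psi)/\Delta^2$. Thus

$$e^{\varphi(z')-\varphi(z)}\ge\mathbb E_{\psi\sim\mathcal G_{z'}}\,e^{n(\psi)/\Delta^2},$$

and Jensen's inequality finishes the proof. ∎

### C.2 Nearby probes are often caught

Call a cell $(s,r)$ *flat* for $(\psi,z)$ if the cells $(s-1,r-1)$ and $(s+1,r+1)$ contain anchors of a common color $x$. This color is unique by (A1). Call the cell *good* if in addition $|V_{s,x}|\le\Delta-2$. If two probes of column $s$ are moved into a good cell, then $\psi$ catches them.

**Claim 15.** *For uniform $z$ and $\psi\sim\mathcal G_z$, the expected fraction of cells that are not good is at most $1/20$.*

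*Proof.* By the Chernoff bound, every cell contains between $L/4$ and $L$ anchors, except with probability $2g^2e^{-L/16}\le1/100$. Assume that this holds.

Giving color $\lceil r/d\rceil$ to all anchors in row $r$ is admissible and has energy at most $g^2\le N$. Hence the probability that $\psi$ leaves at least $N/(4d)$ anchors uncolored is at most

$$(g+1)^Ne^{N-LN/(4d)}\le1/100 .$$

Outside this event, at most $g^2/d$ cells contain no colored anchor. Choose one colored anchor in each of the other cells. A cell that is not good is of one of four types.

- It lies on the boundary of the grid. There are at most $4g\le4g^2/d$ such cells.
- One of its two diagonal neighbors has no colored anchor. There are at most $2g^2/d$ such cells.
- The anchors chosen in these two neighbors have different colors. The grid splits into at most $4g$ progressions with step $(2,2)$. By (A1), the chosen colors are nondecreasing along each progression, so they change at most $g/d$ times. There are at most $4g^2/d$ such cells.
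- It is flat, but $|V_{s,x}|>\Delta-2\ge d^2L^2$. By disjointness, at most $N/(d^2L^2)$ sets are this large. By (A2), each of them corresponds to at most $dL$ flat cells. There are at most $g^2/d$ such cells.

The expected fraction is therefore at most $11/d+2/100\le1/20$. ∎

Call a column *regular* if the expected fraction of its cells that are not good is at most $1/10$. This is a deterministic property, and at least half of the columns have it.

**Claim 16.** *Let $a,a'$ be distinct probes in a regular column, and let $t,t'\in[0,1]$ satisfy $|t-t'|\le1/(10g)$. Let $\theta$ be uniform on $[0,1]$. Set $\tilde z_a=(t+\theta)/2$ and $\tilde z_{a'}=(t'+\theta)/2$, and let the other heights be independent and uniform. Then $\psi\sim\mathcal G_{\tilde z}$ catches $a,a'$ at $\tilde z$ with overall probability at least $e^{-5}$.*

*Proof.* Obtain $z$ from $\tilde z$ by resampling the two heights uniformly, and first draw $\psi$ from $\mathcal G_z$. Then $(\psi,z)$ is independent of $\theta$, and $\tilde z_a$ has density at most $2$.

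Consequently, the cell containing $a$ in $\tilde z$ is good for $(\psi,z)$ with probability at least $0.8$. The heights $\tilde z_a$ and $\tilde z_{a'}$ lie in different rows with probability at most $g|t-t'|\le0.1$. So $\psi$ catches the pair at $\tilde z$ with probability at least $0.7$. By Claim 13, $\mathcal G_{\tilde z}\ge e^{-4}\mathcal G_z$. ∎

### C.3 From one pair to all pairs

Claim 16 holds on average over the other heights. We now average over random subsamples of the items, so that it holds for all nearby pairs of a typical ranking at once.

Take $NL\le m/3$ consecutive items in the middle, leaving at least $m/4$ items on each side. Split them into consecutive groups $B_1,\dots,B_N$ of size $L$. Given scores $y$, construct random heights $z$ as follows. Draw $\theta$ uniformly from $[0,1]$. Independently for each $a$, choose a uniform representative $i_a\in B_a$ and toss a fair coin.

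- On heads, put $z_a=(y_{i_a}+\theta)/2$.
- On tails, draw $z_a$ uniformly from $[0,1]\setminus[\theta/2,(1+\theta)/2]$.

If $y$ is uniform, then the heights are independent and uniform given $\theta$ and the representatives. Let $\Phi(y)$ be the average of $\varphi(z)$ over this construction. By Claim 13, changing one score changes $\Phi$ by at most $2L$.

Let $E$ consist of all pairs $(i,j)\in B_a\times B_{a'}$, where $a<a'$ are probes in the same regular column. Then $|E|=\Theta(g^3L^4)=\Theta(\lambda m^{3/2})$. As a graph, $E$ is regular on $\Omega(m)$ items, so changing one score changes $K$ by $O(1/m)$. Also $\mathbb EK=1/2$.

For $(i,j)\in E$, condition on $i_a=i$, $i_{a'}=j$ and heads for both coins. Let $q_{ij}(y)$ be the conditional probability that $\psi\sim\mathcal G_z$ catches $a,a'$ at $z$.

Fix $y_i,y_j$ with $|y_i-y_j|\le1/(10g)$, and let the other scores be uniform. Each choice of representatives for the other groups contributes to $q_{ij}$ a $[0,1]$-valued function of their scores. By Claim 16, this function has mean at least $e^{-5}$. Disjoint choices give independent variables. Averaging over all partitions of the other groups into $L$ disjoint choices, we see that $q_{ij}$ is an average of means of $L$ independent such variables. By convexity of the exponential, Hoeffding's bound applies to this average, as it does for U-statistics [14]. Therefore $q_{ij}<e^{-6}$ with probability at most $e^{-cL}$, where $c$ does not depend on $C_1$.

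Put $\gamma=1/(40g)$. Call $y$ *typical* if its coordinates are distinct and:

- (T1) the empirical distribution function of the scores of the items before $B_1$ is uniformly within $\gamma$ of that of the uniform distribution, and likewise for the items after $B_N$;
- (T2) $q_{ij}(y)\ge e^{-6}$ for every $(i,j)\in E$ with $|y_i-y_j|\le4\gamma$;
- (T3) $|\Phi(y)-\mathbb E\Phi|\le CL\sqrt{\lambda m}$ and $K\le\frac12+C\sqrt{\lambda/m}$.

Each condition fails with probability at most $e^{-\lambda}/3$. For (T1), use the Dvoretzky–Kiefer–Wolfowitz inequality and $m\gamma^2\ge cL^2$. For (T2), use the previous paragraph and a union bound. For (T3), use McDiarmid's inequality. Let $G$ be the set of rankings that have a typical score vector. Then $\mathcal U(G)\ge1-e^{-\lambda}$, and part 1 of the theorem holds.

Now let $\pi\preceq\pi'$ have typical score vectors $y,y'$, and let $(i,j)\in E$ be concordant in $\pi'$ but not in $\pi$. Every item before $B_1$ whose score is below that of $i$ in $y$ remains so in $y'$. By (T1), this gives $y'_i\ge y_i-2\gamma$. In the same way, the items after $B_N$ give $y'_j\le y_j+2\gamma$. Since $y_j<y_i$, we obtain

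$$0<y'_j-y'_i\le4\gamma .$$

By (T2), it follows that $q_{ij}(y')\ge e^{-6}$.

Construct $z$ from $y$ and $z'$ from $y'$ with the same randomness. Relations between two points with heads are preserved because $\pi\preceq\pi'$. All other relations are identical in $z$ and $z'$. Claim 14 therefore applies. A given pair of $E$ is selected with two heads with probability $1/(4L^2)$, so

$$\Phi(y')-\Phi(y)\ge\frac{e^{-6}}{4L^2\Delta^2}\,|E|\,\big(K(\pi')-K(\pi)\big).$$

By (T3), the left side is $O(L\sqrt{\lambda m})$. Hence $|E|(K(\pi')-K(\pi))=O(\lambda^{15/2}\sqrt m)$, and dividing by $|E|$ proves part 2. ∎

## D Proofs of Lemmas 10 and 11

*Proof of Lemma 10.* Since $\epsilon\le1/6$ and $R-1-\mathbb ER\ge-3$, the function

$$f_0=\frac{1+2\epsilon(R-1-\mathbb ER)}{1-2\epsilon}$$

is a monotone density. We have $1+2\epsilon h=(1-2\epsilon)f_0+2\epsilon Q$, so this is a density too.

Draw $N=50n^2$ independent up-sets $A_1,\dots,A_N$ according to the weights defining $Q$. Let $p$ have the monotone density

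$$(1-2\epsilon)f_0+\frac{2\epsilon}N\sum_{s=1}^N\frac{\mathbf 1_{A_s}}{\mathcal U(A_s)}.$$

The union $A$ of these sets has $\mathcal U(A)\le1/7$. Therefore $p(A)-\mathcal U(A)\ge2\epsilon(1-3\,\mathcal U(A))>\epsilon$.

To sample from $p$, choose a uniform index $s$, and then sample from $A_s$ with probability $2\epsilon$ and from $f_0$ otherwise. The $n$ chosen indices are distinct except with probability $\binom n2/N\le1/100$. Given distinct indices, and averaging over the up-sets, the samples have law exactly $\bar p^{\otimes n}$. ∎

*Proof of Lemma 11.* Apply Theorem 8 with $\lambda=5t$ to each of $t$ disjoint blocks of $\lfloor k/t\rfloor$ items. This gives sets of pairs $E_1,\dots,E_t$ and functions $K_1,\dots,K_t$. Let $G$ consist of the rankings whose restriction to every block lies in the set provided by the theorem. Then $\mathcal U(G^c)\le te^{-5t}$.

Put $Q=\prod_{r=1}^t2K_r$. If we choose one pair from each $E_r$, the event that all chosen pairs are concordant is an up-set of measure $2^{-t}$. The function $Q$ is the average of the densities of these up-sets.

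Since $k\ge Ct^4$, we have $2K_r\le1+1/(2t)$ on $G$, so any product of at most $t$ such factors is at most $2$. Changing one factor at a time shows that, for $\rho\preceq\pi$ in $G$,

$$Q(\pi)-Q(\rho)\le4\sum_r\big(K_r(\pi)-K_r(\rho)\big)\le Ct^9/k .$$

Define

$$R(\pi)=\max\{2-Q(\rho):\ \rho\in G,\ \rho\preceq\pi\},$$

with $R(\pi)=0$ if there is no such $\rho$. This function is monotone and takes values in $[0,2]$. On $G$ we have $2\le Q+R\le2+Ct^9/k$, and everywhere $|Q+R-2|\le2^t$. Thus the resulting decoy satisfies

$$\|h\|\le\|Q+R-2\|\le Ct^9/k+2^t\sqrt t\,e^{-5t/2}.$$

The last term is at most $e^{-t}\le1/k$. ∎

## E Proof of Theorem 7

We may assume that $n\le(m/\epsilon)^3$. Put $t=\lceil20\ell\rceil$, so that $2^{-t}\le1/(350n^2)$.

### E.1 Known center

There is a distribution $\bar p$, with density $\bar f$, such that

$$\|\bar f-1\|\le C\epsilon\ell^9/m\quad\text{and every tester with $n$ samples rejects $\bar p$ with probability at least }0.65.\tag{5}$$

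If $m\ge Ct^4$, this follows from Lemmas 10 and 11. Otherwise, take $\bar f=1\pm3\epsilon$ according to whether the pair $(1,2)$ is concordant. This distribution is itself unimodal and $\epsilon$-far.

The $\chi^2$-divergence of $\bar p^{\otimes n}$ from $\mathcal U^{\otimes n}$ is $(1+\|\bar f-1\|^2)^n-1$. It must be bounded away from zero, which gives the first bound.

### E.2 A second-moment lemma

Let $(P_\sigma H)(y)=H(y_{\sigma(1)},\dots,y_{\sigma(m)})$. This defines an orthogonal representation of $\mathbb S_m$. Let $H=\sum_{T\subseteq[m]}H_T$ be the orthogonal Hoeffding decomposition with respect to the independent scores, and put

$$\iota(H)=\max_i\sum_{T\ni i}|T|\,\|H_T\|^2 .$$

For a mean-zero function $H$ of the ranking, let $H^{\mathrm{st}}$ be its projection onto the mean-zero functions of the form $\sum_i\phi_i(\pi(i))$. This space is the isotypic component of the standard representation, which has dimension $m-1$. The matrix with entries $\mathbb E[H\mid\pi(i)=r]$ has zero row and column sums. Comparing conditional expectations given each $\pi(i)$ therefore shows that $H^{\mathrm{st}}=\frac{m-1}m\sum_i\mathbb E[H\mid\pi(i)]$, and so

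$$\|H^{\mathrm{st}}\|^2=\frac{m-1}m\sum_i\big\|\mathbb E[H\mid\pi(i)]\big\|^2.\tag{6}$$

**Lemma 17.** *Let $m\ge9$ and $\theta>0$. Let $H$ have mean zero and be a sum of functions that each depend on the relative order of at most $m-3$ items. If $\theta\,\iota(H)\le c$ and $\theta\|H^{\mathrm{st}}\|^2\le c\sqrt m$, then for uniform $\sigma$,*

$$\mathbb E_\sigma\exp\big(\theta\langle H,P_\sigma H\rangle\big)\le1.01 .$$

*Proof.* For a function $F$ on $\mathbb S_m$ and a transposition $\tau$, let $\nabla_\tau F(\sigma)=F(\sigma)-F(\tau\sigma)$. Put $\Gamma F=\frac1m\sum_\tau(\nabla_\tau F)^2$ and $\Gamma_+F=\frac1m\sum_\tau(\nabla_\tau F)_+^2$. The modified log-Sobolev inequality for random transpositions [12, 5] gives an absolute constant $C_0$ such that every $F$ satisfies

$$\mathrm{Ent}(e^F)\le C_0\,\mathbb E_\sigma\big[e^F\,\Gamma_+F\big].\tag{7}$$

From now on, let $F(\sigma)=\theta\langle H,P_\sigma H\rangle$, $\Psi=\sqrt{\Gamma F}$ and $\iota=\iota(H)$. Note that $\mathbb E_\sigma F=0$.

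Identify $\tau$ with the pair it swaps, and let $\Pi_\tau$ project onto the Hoeffding components that meet this pair. Then

$$1-P_\tau=(1-P_\tau)\Pi_\tau=\Pi_\tau(1-P_\tau),\qquad\|\Pi_\tau H\|^2\le2\iota,\qquad\|H\|^2\le m\iota .$$

*Step 1: $\Psi$ is small on average.* Schur orthogonality gives

$$\mathbb E_\sigma\langle A,P_\sigma H\rangle^2\le\sum_\varrho\frac{\|A^\varrho\|^2\|H^\varrho\|^2}{\dim\varrho},$$

where the superscript denotes the isotypic component of the irreducible representation $\varrho$.

The trivial component of $H$ vanishes. Each summand of $H$ is fixed by a copy of $\mathbb S_3$, so its components for the sign representation and for the standard representation tensored with sign vanish too. All remaining irreducible representations, other than the standard one, have dimension at least $m(m-3)/2\ge m^2/3$ [19].

Apply the bound with $A=(1-P_\tau)H$ and sum over $\tau$. We have $\frac1m\sum_\tau\|(1-P_\tau)H\|^2\le4m\iota$. On the standard component, $\sum_\tau(1-P_\tau)$ acts as multiplication by $m$, so $\frac1m\sum_\tau\|(1-P_\tau)H^{\mathrm{st}}\|^2=2\|H^{\mathrm{st}}\|^2$. Consequently,

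$$\mathbb E_\sigma\Psi^2\le\theta^2\Big(\frac{2\|H^{\mathrm{st}}\|^4}{m-1}+12\iota^2\Big)\le16c^2 .$$

*Step 2: $\Psi$ is concentrated.* Fix $\sigma$ and put $H'=P_\sigma H$, so that $\iota(H')=\iota$. Consider the matrix

$$\mathsf M_{\tau\tau'}=\nabla_\tau F(\sigma)-\nabla_\tau F(\tau'\sigma)=\theta\big\langle(1-P_\tau)H,(1-P_{\tau'})H'\big\rangle .$$

Every entry is at most $8\theta\iota$ in absolute value, and at most $2m$ pairs $\tau'$ intersect a given $\tau$. For disjoint pairs, the operators involved commute, so

$$|\mathsf M_{\tau\tau'}|\le4\theta\,\|\Pi_\tau\Pi_{\tau'}H\|\,\|\Pi_\tau\Pi_{\tau'}H'\| .$$

A set $T$ meets at most $m|T|$ pairs. Hence $\sum_{\tau'}\|\Pi_\tau\Pi_{\tau'}H\|^2\le2m\iota$, and likewise for $H'$. By Cauchy–Schwarz, each row of $\mathsf M$ has absolute sum at most $24m\theta\iota$. The same holds for columns, so $\|\mathsf M\|_{\mathrm{op}}\le24mc$.

If $\Psi(\sigma)>0$, let $e$ be the unit vector in the direction of $(\nabla_\tau F(\sigma))_\tau$. Then $\nabla_{\tau'}\Psi(\sigma)\le m^{-1/2}\sum_\tau e_\tau\mathsf M_{\tau\tau'}$. Therefore

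$$\Gamma_+\Psi\le\|\mathsf M\|_{\mathrm{op}}^2/m^2\le(24c)^2,$$

which also holds trivially when $\Psi(\sigma)=0$. By (7) and Herbst's argument, $\Psi$ exceeds its mean by $x\ge0$ with probability at most $\exp\big(-x^2/(4C_0(24c)^2)\big)$. Together with Step 1, this shows that for small enough $c$,

$$\xi:=\ln\mathbb E_\sigma e^{2C_0\Psi^2}\le\ln1.01 .$$

*Step 3: the exponential moment.* For $0<s\le1$, inequality (7) and the variational formula for entropy give

$$\mathrm{Ent}(e^{sF})\le\frac{s^2}2\,\mathbb E_\sigma\big[2C_0\Psi^2e^{sF}\big]\le\frac{s^2}2\Big(\mathrm{Ent}(e^{sF})+\xi\,\mathbb E_\sigma e^{sF}\Big).$$

Thus $\mathrm{Ent}(e^{sF})\le s^2\xi\,\mathbb E_\sigma e^{sF}$. Equivalently, the derivative of $s^{-1}\ln\mathbb E_\sigma e^{sF}$ is at most $\xi$. Integrating over $(0,1]$ gives $\ln\mathbb E_\sigma e^F\le\xi$. ∎

### E.3 Unknown center

Let $k=\lfloor m^{3/4}/8\rfloor$ and $M=2k$. If $k<Ct^4$, then $m^{11/4}=O(\ell^{18})$, and the bound $\Omega(1/\epsilon^2)$ from the single-pair alternative in E.1 suffices. Otherwise, let $h$ be the decoy on $k$ items from Lemma 11, so that $\|h\|^2\le C\ell^{18}/M^2$.

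Define $\tilde h$ on $M$ items by choosing one item uniformly from each of $\{1,2\},\{3,4\},\dots,\{M-1,M\}$, applying $h$ to their relative order, and averaging over the choices. Each Hoeffding component $h_T$ gives rise to $2^{|T|}$ orthogonal components of $\tilde h$, each scaled by $2^{-|T|}$. Hence $\|\tilde h\|\le\|h\|$ and

$$\sum_T|T|^2\|\tilde h_T\|^2=\sum_T|T|^22^{-|T|}\|h_T\|^2\le2\|h\|^2.\tag{8}$$

Let $\tilde h^{(a)}$ be $\tilde h$ applied to the items $a+1,\dots,a+M$. Take tent-shaped probability weights $(w_a)_{a\in\mathbb Z}$ supported on $[0,m/2]$, so that $w_a\le C/m$ and $|w_{a+1}-w_a|\le C/m^2$ for all $a$. Put

$$H=\sum_aw_a\tilde h^{(a)} .$$

Decoys are preserved by convex combinations and by application to the relative order of a subset of the items. Thus $H$ is a $2^{-t}$-decoy on $\mathbb S_m$. We now bound the two quantities in Lemma 17.

First, the triangle inequality, Cauchy–Schwarz and (8) give

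$$\iota(H)\le\frac C{m^2}\Bigg(\sum_{s=1}^M\Big(\sum_{T\ni s}|T|\,\|\tilde h_T\|^2\Big)^{1/2}\Bigg)^2\le\frac{CM\|h\|^2}{m^2}\le\frac{C\ell^{18}}{m^{11/4}} .$$

Second, for $1\le s\le M$, let $\phi_s(r)=\mathbb E[\tilde h^{(a)}\mid\pi(a+s)=r]$, which does not depend on $a$. Conditioning on the position of an item outside the window gives $0$. Exactly one item occupies position $r$, so $\sum_s\phi_s=0$. By (6), $\sum_s\|\phi_s\|^2\le2\|h\|^2$. Therefore

$$\mathbb E[H\mid\pi(i)=r]=\sum_{s=1}^Mw_{i-s}\phi_s(r)=\sum_{s=1}^M(w_{i-s}-w_i)\phi_s(r),$$

and this function of $r$ has squared norm at most $CM^3\|h\|^2/m^4$. Using (6) again,

$$\frac{\|H^{\mathrm{st}}\|^2}{\sqrt m}\le\frac{CM^3\|h\|^2}{m^{7/2}}\le\frac{C\ell^{18}}{m^{11/4}} .$$

Suppose that $n\le c\,m^{11/4}/(\epsilon^2\ell^{18})$, and let $\bar p_\sigma$ have density $1+2\epsilon P_\sigma H$. Lemma 17 with $\theta=4n\epsilon^2$ gives

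$$1+\chi^2\big(\mathbb E_\sigma\bar p_\sigma^{\otimes n}\,\big\|\,\mathcal U^{\otimes n}\big)=\mathbb E_\sigma\big(1+4\epsilon^2\langle H,P_\sigma H\rangle\big)^n\le\mathbb E_\sigma e^{\theta\langle H,P_\sigma H\rangle}\le1.01 .$$

The first inequality uses that the base is an inner product of two densities and hence nonnegative. So $\mathbb E_\sigma\bar p_\sigma^{\otimes n}$ is within total variation distance $0.05$ of $\mathcal U^{\otimes n}$.

Finally, apply Lemma 10 to $H$ and relabel the items by a uniform $\sigma$. This produces a random $\epsilon$-far unimodal distribution whose $n$ samples have a joint law within distance $0.06$ of $\mathcal U^{\otimes n}$. A tester would distinguish the two with advantage at least $1/3$, which is impossible. ∎

## F Proof of Theorem 12

**Upper bounds.** The statistic $T$ of Algorithm 1 satisfies $|T|\le B$ for some $B=O(m\ell^{3/2})$. Its mean is $0$ under $\mathcal U$ and at least $\epsilon/8$ under every alternative.

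In the central model, add Laplace noise of scale $2B/(n\epsilon_0)$ to the average of $T$. This is $\epsilon_0$-DP for every fixed value of the randomness used to draw the scores, and hence also overall. The test is correct once $n\ge C\big(B^2/\epsilon^2+B/(\epsilon\epsilon_0)\big)$.

In the local model, each user sends a random sign with mean $\frac{e^{\epsilon_0}-1}{e^{\epsilon_0}+1}\cdot\frac TB$. Both signs have probability between $1/(1+e^{\epsilon_0})$ and $e^{\epsilon_0}/(1+e^{\epsilon_0})$, so the message is $\epsilon_0$-DP. Its means under the two hypotheses differ by $\Omega(\epsilon\epsilon_0/B)$, so $O(B^2/(\epsilon\epsilon_0)^2)$ users suffice.

**Lower bounds.** Let $\ell_0=\ln(m/(\epsilon\epsilon_0))$. We may assume that $n\le(m/(\epsilon\epsilon_0))^3$. The proof of (5), with $t=\lceil20\ell_0\rceil$, gives a distribution $\bar p$ that the tester rejects with probability at least $0.65$, and for which

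$$v:=d_{\mathrm{TV}}(\bar p,\mathcal U)\le C\epsilon\ell_0^9/m .$$

For central DP we use the coupling argument of [1]. Samples from $\bar p^{\otimes n}$ and $\mathcal U^{\otimes n}$ can be coupled to differ in at most $100nv$ rankings with probability at least $0.99$. Group privacy then gives $0.65\le e^{100nv\epsilon_0}/3+0.01$, so $n=\Omega(1/(v\epsilon_0))$. Theorem 7 supplies the term $m^2/\epsilon^2$.

For local DP, the Kullback–Leibler divergence between the transcripts under $\bar p$ and under $\mathcal U$ is at most $4n(e^{\epsilon_0}-1)^2v^2$ [11]. It must be bounded away from zero, so $n=\Omega(1/(v\epsilon_0)^2)$. ∎
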